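# How Many Moments Does a Seller of Several Goods Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller offers a fixed number $m\ge2$ of goods to one additive buyer whose values have an arbitrary distribution on $[0,1]^m$. She learns the exact expectations of $N$ functions, which she selects by a deterministic rule, and then maximizes her revenue guarantee. We ask how large $N$ must be for the guarantee to lie within $\varepsilon$ of the Bayesian optimum for every distribution. With ordinary power moments the answer is of exact order $\varepsilon^{-2m}$. If each function may depend on earlier answers, it is $\varepsilon^{-m}$ up to logarithmic factors. If the functions are arbitrary but fixed in advance, we confine the exponent to an interval of length at most $1/2$ lying strictly between $m$ and $2m$. For $m\ge4$ this interval is $[2m-7/2,\,2m-3]$. With many goods, therefore, every fixed list needs almost the square of the number of moments that a sequential inquiry needs. With one good the two numbers have the same order.

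*JEL Code*: D42, D82, D83.
*Keywords*: Robust mechanism design, Moment conditions, Multidimensional screening, Value of information, Curse of dimensionality.

## 1 Introduction and related literature

One response to Wilson (1987) is to let the designer know a few statistics of demand in place of the whole distribution. Carrasco, Farinha Luz, Kos, Messner, Monteiro and Moreira (2018) carry this out for a seller of one good who knows the first $N$ moments of the buyer's value. Their motivation is that finitely many moments offer a way around the curse of dimensionality. They note that statistics other than powers could be used, and they close by asking how fast the robust revenue approaches the Bayesian one.

These remarks lead to a question that comes before the choice of a mechanism. If moments are meant to be an economical description of demand, how many are needed, and which ones should the seller learn? The question matters most when there are several goods, since that is where dimension is a burden.

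We study it for one additive buyer with arbitrarily correlated values in $[0,1]^m$, where $m$ is fixed. A moment is the exact expectation of a bounded function of the values. The seller selects $N$ such functions by a deterministic rule. She wants her guarantee to be within $\varepsilon$ of the revenue of a fully informed seller, whatever the true distribution. Our rates are thus uniform over distributions, whereas Carrasco et al. pose their question for one good and a fixed prior.

The table gives the exponent of $1/\varepsilon$ in the number of moments required, ignoring logarithmic factors.

| Goods | Best sequential choice | Best list fixed in advance | Power moments |
|---|---|---|---|
| $2$ | $2$ | between $13/6$ and $7/3$ | $4$ |
| $3$ | $3$ | between $10/3$ and $11/3$ | $6$ |
| $m\ge4$ | $m$ | between $2m-7/2$ and $2m-3$ | $2m$ |

No choice of moments escapes the curse of dimensionality. Power moments can be improved upon, but as long as the list is fixed in advance the exponent falls by at most $7/2$. A seller who lets each question depend on the previous answers cuts the exponent in half. This advantage is absent with one good, where order $1/\varepsilon$ moments are necessary and sufficient either way.

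The difference comes from price discrimination. Group the buyers by their relative values for the goods. Incentive compatibility allows two groups whose relative values differ by order $\varepsilon^2$ to pay amounts that differ by order $\varepsilon$. If demand is concentrated near a hyperplane of relative values, the seller therefore needs to see it at resolution $\varepsilon^2$. A fixed list must prepare for all hyperplanes at once, and we show that no encoding does this cheaply. A sequential seller can buy fine resolution only where there are buyers.

### Related literature

Work on moment-based mechanism design mostly takes the seller's information as given. For several goods, Carroll (2017) assumes known marginals, while Che and Zhong (2021) and Giannakopoulos et al. (2019) assume known means and dispersion conditions. Tang et al. (2026) compare single statistics for pricing one good. Cristi et al. (2026) show that with unbounded values even the full sequence of power moments can be useless for pricing. Megow et al. (2026) study the limits of moment information in a search problem.

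A second literature counts samples or queries. Dughmi et al. (2014) show that correlated values can require a number of samples exponential in the number of goods. Gonczarowski and Weinberg (2018) and Chen et al. (2022) obtain positive results under independence. Lower bounds for samples do not apply to exact expectations of arbitrary functions.

The closest result is the continuity theorem of Hart and Nisan (2025), which bounds the change in revenue by the square root of the Wasserstein distance. Together with polynomial approximation, used as in Kong and Valiant (2017), it shows that $O(\varepsilon^{-2m})$ power moments suffice. We do not claim that upper bound as new. To our knowledge the matching lower bound, the bounds for optimally chosen moments, and the separation between fixed and sequential choice are new. For the power of adaptive linear measurements in general approximation problems, see Krieg et al. (2026).

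Several tools are borrowed. Discounting all prices is an idea of Nisan (see Balcan et al., 2008). Our sequential design adapts the reweighting method of Chazelle and Welzl (1989) and Matoušek (1992). Its covering lemma is a version for functions of the cap coverings of Bárány and Larman (1988) and Arya et al. (2022), and the volume product in its proof follows the latter. The lower bound for fixed lists ends with an averaging argument of the kind used by Ismagilov (1968). The upper bound is a standard multiscale application of Kashin (1977) and Garnaev and Gluskin (1984). Bonito et al. (2026) study related approximation problems for convex functions.

## 2 Basic definitions

A seller has $m$ goods, which she does not value. The buyer's type is $\theta\in\Theta=[0,1]^m$. If he receives the goods with probabilities $q\in[0,1]^m$ and pays $p$, his payoff is $\theta\cdot q-p$. A mechanism $M=(q,t)$ is a pair of Borel functions with $t(0)=0$ and

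$$\theta\cdot q(\theta)-t(\theta)\ge\max\{0,\ \theta\cdot q(\theta')-t(\theta')\}\qquad\text{for all }\theta,\theta'\in\Theta. \tag{1}$$

It follows that $0\le t(\theta)\le\sum_i\theta_i$. For a distribution $F$ on $\Theta$, write $U(M,F)=\int t\,dF$ and $\operatorname{Rev}(F)=\sup_M U(M,F)$.

A *design* of size $N$ is a deterministic rule that selects bounded Borel functions $h_1,\dots,h_N$ on $\Theta$. After selecting $h_i$ the seller learns $k_i=\int h_i\,dF$. We consider three classes.

- In a *sequential* design, $h_i$ may depend on $k_1,\dots,k_{i-1}$.
- In a *fixed* design, it may not.
- The *power* design of degree $D$ lists all nonconstant monomials of total degree at most $D$.

Let $\mathcal F(F)$ be the set of distributions that generate the same answers as $F$. This set is convex, and $\mathcal F(G)=\mathcal F(F)$ for each of its members $G$. The seller's guarantee is

$$V(F)=\sup_M\ \inf_{G\in\mathcal F(F)}U(M,G).$$

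A design is *$\varepsilon$-sufficient* if $V(F)\ge\operatorname{Rev}(F)-\varepsilon$ for every $F$. Let $N_{\rm seq}(\varepsilon)$, $N_{\rm fix}(\varepsilon)$ and $N_{\rm pow}(\varepsilon)$ be the smallest sizes of such designs in the three classes.

If $G\in\mathcal F(F)$, then $V(F)=V(G)\le\operatorname{Rev}(\frac{F+G}2)$. Every $\varepsilon$-sufficient design therefore satisfies

$$\operatorname{Rev}(F)+\operatorname{Rev}(G)\le2\operatorname{Rev}\left(\tfrac{F+G}{2}\right)+2\varepsilon\qquad\text{whenever }G\in\mathcal F(F). \tag{2}$$

Our lower bounds use only (2).

Throughout, $d=m-1$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line. We take $\varepsilon>0$ smaller than a constant depending on $m$.

**Theorem 1.** *Let $m\ge2$, and set*

$$a_m=\max\left\{\frac{7m-1}{6},\ 2m-\frac72\right\},\qquad b_m=\max\left\{\frac{4m-1}{3},\ 2m-3\right\}.$$

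*Then*

**(i)** $c\,\varepsilon^{-m}\le N_{\rm seq}(\varepsilon)\le C\varepsilon^{-m}\log^{m+2}(1/\varepsilon)$;

**(ii)** $c\,\varepsilon^{-a_m}\le N_{\rm fix}(\varepsilon)\le C\varepsilon^{-b_m}\log^{5}(1/\varepsilon)$;

**(iii)** $c\,\varepsilon^{-2m}\le N_{\rm pow}(\varepsilon)\le C\varepsilon^{-2m}$.

Note that $m<a_m<b_m<2m$ and $b_m-a_m\le1/2$. Part (i) follows from Propositions 1 and 2, part (iii) from Proposition 3, and part (ii) from Propositions 4 and 5. Appendix A contains three auxiliary lemmas. The statements of Sections 3 and 4 are proved in Appendix B.

## 3 Sequential designs

### 3.1 The one good case

When $m=1$, a posted price is optimal under every $F$ (Myerson, 1981). Let the seller learn the demand at the prices $i/(N+1)$, $i=1,\dots,N$. Rounding the optimal price down to this grid loses at most $1/(N+1)$, and the resulting revenue is known exactly. Proposition 2 below shows that no sequential design improves on this by more than a constant factor.

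### 3.2 More than one good

Transfers can be discontinuous, but the buyer's indirect utility is convex, and it is enough to learn expected utilities. Let $\mathcal U$ be the set of convex 1-Lipschitz functions on $\mathbb R^m$ that vanish at $0$, and put

$$\operatorname{dist}(F,G)=\sup_{u\in\mathcal U}\left|\int u\,dF-\int u\,dG\right|.$$

The *menu* of a mechanism $M$ is the closure of its range. Its *utility* $u(\theta)$ is the maximum of $\theta\cdot q-p$ over the menu, defined for all $\theta\in\mathbb R^m$. For $\eta>0$, let $M^\eta=(q^\eta,t^\eta)$ be a mechanism obtained by dividing all prices in the menu by $1+\eta$ and making a Borel selection of best items. Define

$$w_\eta(\theta)=\frac{u((1+\eta)\theta)-(1+\eta)u(\theta)}{\eta}.$$

**Lemma 1.** *(Discounting)*

**(a)** *If $(q,p)$ is a best item for $\theta$ and $(q',p')$ is a best item for $(1+\eta)\theta$, then $p\le w_\eta(\theta)\le p'$. In particular, $t\le w_\eta\le(1+\eta)t^\eta$.*

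**(b)** *If $0<\delta\le1$ and $\operatorname{dist}(F,G)\le\delta$ for all $G\in\mathcal F(F)$, then $V(F)\ge\operatorname{Rev}(F)-5m\sqrt\delta$.*

So the seller needs accuracy of order $\varepsilon^2$ against convex functions. A uniform histogram achieves this with order $\varepsilon^{-2m}$ cells. A sequential design needs only about the square root of that number.

**Proposition 1.** *For $m\ge2$ there is an $\varepsilon$-sufficient sequential design of size at most $C\varepsilon^{-m}\log^{m+2}(1/\varepsilon)$.*

The seller splits the population into small segments, each contained in a simplex, and learns the size and mean of each. This determines the expectation of any utility that is nearly affine on most of the simplices. For a single convex function, order $\varepsilon^{-m}$ simplices suffice. The difficulty is that one segmentation must serve all convex functions. The seller therefore keeps a weighted list of test functions, chooses the next segment to suit their average, and raises the weight of those that the segment serves badly.

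For the lower bounds we describe a type by its intensity $x\in[-10,10]$ and its taste $y\in Y=[-1,1]^d$:

$$\theta(x,y)=\frac{10\,\omega(y)}{20-x},\qquad \omega(y)=\left(\frac1m+\frac{y_1}{m^2},\ \dots,\ \frac1m+\frac{y_d}{m^2},\ \frac1m-\frac{y_1+\dots+y_d}{m^2}\right).$$

This map is injective, and $\omega(y)$ is a probability vector. We regard functions on $\Theta$ as functions of $(x,y)$, and define

$$\ell_y(t)=\frac1{30}\int_{-10}^{10}t(x,y)\,dx+\frac13\,t(10,y).$$

This is the expectation of $t$ under an equal-revenue distribution on the ray with taste $y$.

**Lemma 2.** *(Equal revenue)*

**(a)** *If $(q,t)$ satisfies (1), then for every $y$ the function $t(\cdot,y)$ is nondecreasing and $\ell_y(t)\le1/3$. No measurability is needed.*

**(b)** *There is $\kappa>0$, depending only on $m$, with the following property. For every convex $6m$-Lipschitz function $f$ on $[-2,2]\times Y$, some mechanism has $\ell_y(t)=1/3$ for all $y$, and $t=1/5+\kappa\,\partial_xf$ at every point of $(-2,2)\times Y$ where $\partial_xf$ exists.*

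Thus every convex shape appears, scaled down, in a mechanism that is optimal against all mixtures of these equal-revenue distributions. Among such mechanisms the seller's choice is decided by small details of demand.

**Proposition 2.** *For $m\ge1$, every sequential design satisfying (2) has size at least $c\,\varepsilon^{-m}$.*

## 4 Fixed designs

From now on $m\ge2$. For a fixed design, let $\mathcal H$ be the span of $1,h_1,\dots,h_N$. Carrasco et al. (2018, Lemma 2) certify a guarantee by a polynomial lying below the transfer function. The following counterpart says that $\mathcal H$ must be able to compare any two mechanisms.

**Lemma 3.** *(Duality) Suppose a fixed design satisfies (2). For any two mechanisms with transfers $t^+$ and $t^-$, there are $w\in\mathcal H$ and a pair $(q',t')$ satisfying (1) such that, everywhere on $\Theta$,*

$$\left|w-\frac{t^+-t^-}2\right|\le t'+\varepsilon-\frac{t^++t^-}2 .$$

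If $t^+$ and $t^-$ come from Lemma 2(b), the right side has $\ell_y$-average at most $\varepsilon$ on every ray. We apply this to a utility with a slightly wavy crease. For $\alpha\in(0,1]$, $\tau\in[1/2,1]$, $\beta\in[0,2\pi]$, a unit vector $\nu\in\mathbb R^d$ and $b\in\mathbb R$, put

$$\psi(x)=\alpha^2\sin(\tau x/\alpha+\beta),\qquad T(x,y)=\psi'(x)\operatorname{sign}\big(\nu\cdot y-b-\psi(x)\big). \tag{3}$$

**Lemma 4.** *(Creases) Suppose a fixed design satisfies (2). For every $T$ as in (3) there is $W\in\mathcal H$ such that $E=W-T$ satisfies*

$$\int_0^1|E(x,y)|\,dx\le C\varepsilon\ \ \text{for every }y\in Y,\qquad \int_Y\int_0^1E^2\,dx\,dy\le C\big(\varepsilon^{3/2}+\varepsilon\alpha^3\big).$$

The function $T$ is the price discrimination described in the introduction. It changes by order $\alpha$ over a distance of order $\alpha^2$ in tastes.

### 4.1 Power moments

A bounded polynomial can change over a distance $\varepsilon^2$ in the interior of its domain only if its degree is at least of order $\varepsilon^{-2}$. This gives the exact rate.

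**Proposition 3.** *The power design of degree $D$ is $\varepsilon$-sufficient if $D\ge C\varepsilon^{-2}$. If it satisfies (2), then $D\ge c\,\varepsilon^{-2}$.*

The design has $\binom{D+m}{m}-1$ elements, so Theorem 1(iii) follows.

### 4.2 Beyond power moments

Arbitrary moment functions need not be smooth, and any one crease can be handled by adding one function to the list. The obstruction is that creases with different positions, directions and frequencies are close to orthogonal after filtering. A space of small dimension cannot follow them all.

**Proposition 4.** *Every fixed design satisfying (2) has size at least $c\,\varepsilon^{-a_m}$.*

The converse uses two savings. Intensity needs only resolution $\varepsilon$, because discounting absorbs errors along rays. In the taste directions, the fine details of a convex function are sparse and can be compressed.

**Proposition 5.** *There is an $\varepsilon$-sufficient fixed design of size at most $C\varepsilon^{-b_m}\log^5(1/\varepsilon)$.*

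## 5 Discussion

### 5.1 Guaranteed vs. realized revenue

The lower bounds do not depend on the seller's pessimism. Take any rule that maps answers to a mechanism and earns at least $\operatorname{Rev}(F)-\varepsilon$ under every true $F$. If $G\in\mathcal F(F)$, the rule chooses the same $M$ under both distributions. Hence

$$\operatorname{Rev}(F)+\operatorname{Rev}(G)-2\varepsilon\le U(M,F)+U(M,G)\le2\operatorname{Rev}\left(\tfrac{F+G}2\right),$$

which is (2). Conversely, a guarantee is a lower bound on revenue under the true distribution. Theorem 1 therefore holds, with other constants, for a seller who only wants regret at most $\varepsilon$.

### 5.2 The remaining gap

We have not determined the exact exponent for fixed designs. The difference between $a_m$ and $b_m$ comes from the term $\varepsilon^{3/2}$ in Lemma 4. Monotonicity along a ray allows an error of height $\sqrt\varepsilon$ on an interval of length $\sqrt\varepsilon$, whereas the design of Proposition 5 keeps its errors of order $\varepsilon$ everywhere. We do not know whether a design can exploit the extra room.

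## 6 Conclusion

For a seller of several goods, the timing of her questions has a first-order effect on how many she needs. With bounded, arbitrarily correlated values, about $\varepsilon^{-m}$ sequentially chosen moments are necessary and sufficient for a loss of $\varepsilon$. Every fixed list needs polynomially more, and with many goods it needs nearly the square.

These results concern the amount of information. We make no claim about the cost of computing the designs or about moments observed with error. The worst case ranges over all distributions, including very concentrated ones, so prior knowledge that demand is smooth may change the rates. It would be interesting to know how few rounds of questions suffice for the sequential rate.

## Appendix A

We use the following classical results.

- *John.* Every convex body in $\mathbb R^m$ lies between an ellipsoid and its concentric dilation by $m$. For a symmetric body the factor is $\sqrt m$ and the ellipsoid has the same center.
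- *Bronshtein (1976).* For every $s>0$, the set $\mathcal U$ contains an $s$-net in the supremum norm on $[-1,2]^m$ with at most $\exp(Cs^{-m/2})$ elements.
- *Jackson.* A 1-Lipschitz function on $\Theta$ is uniformly within $C/D$ of a polynomial of total degree at most $D$.
- *Bernstein.* A polynomial $P$ of degree at most $D$ satisfies $\sqrt{1-s^2}\,|P'(s)|\le D\max_{[-1,1]}|P|$ on $[-1,1]$.
- *Kashin (1977), Garnaev and Gluskin (1984).* For $1\le r\le n$ there is an $r$-dimensional subspace of $\mathbb R^n$ whose distance from any $z$, in the maximum norm, is at most $C|z|\sqrt{\log(en/r)/r}$. Here $|z|$ is the Euclidean norm.

### Covering by simplices

For a nondegenerate simplex $S$ with vertices $v_0,\dots,v_m$ and centroid $\bar v$, let

$$\gamma(u,S)=\sum_{i=0}^m u(v_i)-(m+1)u(\bar v).$$

This is linear in $u$, zero for affine $u$ and nonnegative for convex $u$. If $u$ is convex and $u_S$ is its affine interpolant at the vertices, then

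$$0\le u_S-u\le\gamma(u,S)\quad\text{on }S. \tag{4}$$

Indeed, $u_S-u$ is concave and nonnegative, and it equals $\gamma(u,S)/(m+1)$ at $\bar v$. For any $z\in S$ we can write $\bar v=(z+mz')/(m+1)$ with $z'\in S$, which gives (4).

**Lemma 5.** *For $u\in\mathcal U$ and $\delta\in(0,1]$, the cube $\Theta$ is covered by at most $C\delta^{-m/2}$ simplices $S\subset[-1,2]^m$ with $\gamma(u,S)\le\delta$.*

*Proof.* Let $f=u+|\cdot|^2/2$, and let $f^*$ be its convex conjugate. Define

$$\Phi(v,p)=f(v)+f^*(p)-p\cdot v\ge0,\qquad \mathcal D(v)=\{p:\Phi(v,p)\le\delta\}.$$

Fix $v$ and a subgradient $p_0$ of $f$ at $v$, so that $\Phi(v,p_0)=0$. Strong convexity gives $\Phi(v,p)\le|p-p_0|^2/2$. Testing the supremum that defines $f^*(p)$ at $v+p/|p|$ gives $\Phi(v,p)\ge|p|-|v|-3/2$. So $\mathcal D(v)$ is a convex body containing a ball of radius $\sqrt{2\delta}$, and

$$\|z\|_v=\delta^{-1}\max_{p,p'\in\mathcal D(v)}(p-p')\cdot z$$

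is a norm with $\|z\|_v\ge|z|$.

*Step 1: the norms vary slowly.* By convexity of $\Phi(v,\cdot)$, for $\lambda\ge1$ the set $\{\Phi(v,\cdot)\le\lambda\delta\}$ lies in $p_0+\lambda(\mathcal D(v)-p_0)$. Hence

$$|(p-p_0)\cdot z|\le\max\{\delta,\Phi(v,p)\}\,\|z\|_v. \tag{5}$$

Let $e(z)=f(v+z)-f(v)-p_0\cdot z$. Since $e(z)=\sup_p[(p-p_0)\cdot z-\Phi(v,p)]$, inequality (5) gives

$$0\le e(z)\le\delta\|z\|_v\qquad\text{if }\|z\|_v\le1. \tag{6}$$

Also $\Phi(v+z,p)=\Phi(v,p)+e(z)-(p-p_0)\cdot z$. If $\|z\|_v\le1/2$, then (5) and (6) show that

$$\mathcal D(v)\subset\{\Phi(v+z,\cdot)\le2\delta\},\qquad \mathcal D(v+z)\subset\{\Phi(v,\cdot)\le2\delta\}. \tag{7}$$

In that case $\|\cdot\|_v$ and $\|\cdot\|_{v+z}$ are within a factor $2$ of each other.

*Step 2: packing.* Put $r=1/(5m^{3/2})$ and $B(v)=\{v+z:\|z\|_v\le r\}$. Suppose $v_1,\dots,v_n\in\Theta$ and the balls $B(v_i)$ are disjoint. By (7), the disjoint sets $B(v_i)\times\mathcal D(v_i)$ lie in

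$$\Omega=\{(v,p):v\in[-1,2]^m,\ \Phi(v,p)\le2\delta\}.$$

By John's theorem, a translate of $\mathcal D(v_i)$ lies between a centered ellipsoid $\mathcal E$ and $m\mathcal E$. Then $B(v_i)-v_i$ contains $\frac{r\delta}{2m}\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. The product of the volumes of $\mathcal E$ and $\mathcal E^\circ$ depends only on $m$. So each set $B(v_i)\times\mathcal D(v_i)$ has volume at least $c\delta^m$.

To bound the volume of $\Omega$, use the coordinates $(v,s)$ with $s=v+p$, which is bounded on $\Omega$. For fixed $s$, the function $\Phi(v,s-v)$ is nonnegative and equals $|v|^2$ plus a convex function of $v$. If it is at most $2\delta$ at both $v$ and $v'$, evaluating it at their midpoint gives $|v-v'|^2\le8\delta$. So $\Omega$ has volume at most $C\delta^{m/2}$, and $n\le C\delta^{-m/2}$.

*Step 3: covering.* Take a maximal such family. For $v\in\Theta$, the ball $B(v)$ meets some $B(v_i)$. By Step 1, $\|\cdot\|_{v_i}\le4\|\cdot\|_v$, so $\|v-v_i\|_{v_i}\le5r=m^{-3/2}$.

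A centered ellipsoid $\mathcal E$ contains a simplex that contains $\mathcal E/m$. By John's theorem, the unit ball of $\|\cdot\|_{v_i}$ around $v_i$ thus contains a simplex $S_i$ that contains the ball of radius $m^{-3/2}$. These simplices cover $\Theta$ and lie in $[-1,2]^m$. By (6), $\gamma(u,S_i)\le\gamma(f,S_i)\le(m+1)\delta$. Finally, replace $\delta$ by $\delta/(m+1)$. □

### Random creases

**Lemma 6.** *Let $g$ be a smooth compactly supported real function on $\mathbb R$ whose Fourier transform satisfies $|\hat g(s)|^2\le C|s|^d$. Let $\rho>0$, take $\psi$ as in (3), and put*

$$\varphi(x,y)=\psi'(x)\,g\!\left(\frac{\nu\cdot y-b-\psi(x)}{\rho}\right).$$

*Draw $\tau\in[1/2,1]$, $\beta\in[0,2\pi]$, $b\in[-1/8,1/8]$ and the unit vector $\nu$ independently and uniformly. Then every real $e\in L^2([0,1]\times Y)$ satisfies*

$$\mathbb E\,\langle e,\varphi\rangle^2\le C\alpha\rho^{d+2}\|e\|^2 .$$

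*Proof.* Extend all functions by zero. We first show that, for complex $a\in L^2[0,1]$ and $s\ne0$,

$$\mathbb E_{\tau,\beta}\left|\int a\,\psi'\exp(is\psi)\,dx\right|^2\le\frac{4\pi\alpha}{|s|}\,\|a\|^2. \tag{8}$$

Put $\lambda=s\alpha^2$ and expand $\exp(i\lambda\sin v)=\sum_jc_j\exp(ijv)$. By Parseval's identity, $\sum|c_j|^2=1$ and $\sum j^2|c_j|^2=\lambda^2/2$. Hence $\sum|j||c_j|^2\le|\lambda|$. Differentiating $\exp(is\psi)$ gives

$$\psi'\exp(is\psi)=\sum_j\frac{j\tau}{s\alpha}\,c_j\exp\big(ij(\tau x/\alpha+\beta)\big).$$

Averaging over $\beta$ removes the cross terms. For $j\ne0$, Plancherel's theorem gives $\mathbb E_\tau|\hat a(-j\tau/\alpha)|^2\le4\pi\alpha\|a\|^2/|j|$. So the left side of (8) is at most $\frac{4\pi}{s^2\alpha}\|a\|^2\sum|j||c_j|^2$, which proves (8).

Let $\hat e(x,\xi)$ be the Fourier transform of $e$ in $y$. Viewed as a function of $b\in\mathbb R$, the quantity $\langle e,\varphi\rangle$ has Fourier transform

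$$\rho\,\hat g(-\rho s)\int\hat e(x,s\nu)\,\psi'(x)\exp(is\psi(x))\,dx .$$

Apply Plancherel's theorem in $b$, then (8) and the bound on $\hat g$:

$$\mathbb E\,\langle e,\varphi\rangle^2\le C\alpha\rho^{d+2}\int_0^1\mathbb E_\nu\int_{\mathbb R}|s|^{d-1}|\hat e(x,s\nu)|^2\,ds\,dx .$$

By polar coordinates and Plancherel's theorem in $y$, the last integral is a constant times $\|e\|^2$. □

### Linear approximation of convex functions

**Lemma 7.** *For $d\ge1$ and $\delta\in(0,1/2]$, there is a linear space $\mathcal V$ of continuous functions on $[0,1]^d$ with*

$$\dim\mathcal V\le C\delta^{-\max\{2d/3,\ d-1\}}\log^4(1/\delta)$$

*such that every convex 1-Lipschitz function on $[0,1]^d$ is uniformly within $\delta$ of an element of $\mathcal V$.*

*Proof.* Let $f$ be such a function, and let $f_k$ be its piecewise multilinear interpolant on the grid of mesh $2^{-k}$. Let $L$ be the least integer with $\sqrt d\,2^{-L}\le\delta/2$. Then $|f-f_L|\le\delta/2$.

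Fix $1\le k\le L$ and put $a=2^{-k}$. The function $f_k-f_{k-1}$ is piecewise multilinear on the grid of mesh $a$. Such functions are determined by their values at the nodes, and their supremum norm is the maximum norm of those values. Let $e$ be the vector of nodal values of $f_k-f_{k-1}$.

At a node $z$, the value $f_{k-1}(z)$ is the average of $f(z+a\sigma)$, where $\sigma_i=\pm1$ if $z_i$ is an odd multiple of $a$ and $\sigma_i=0$ otherwise. So $-2e_z$ is an average of second differences $f(z+a\sigma)+f(z-a\sigma)-2f(z)$. These lie in $[0,Ca]$. For each nonzero $\sigma$, they telescope to at most $Ca$ along each of at most $Ca^{1-d}$ grid lines. Therefore $\sum_z|e_z|\le Ca^{2-d}$ and $|e|^2\le Ca^{3-d}$.

Now use either the whole nodal space or the Kashin–Garnaev–Gluskin subspace. This gives a space, independent of $f$, that approximates $f_k-f_{k-1}$ within $\delta/(2L)$ and has dimension at most

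$$C\min\{a^{-d},\ a^{3-d}\delta^{-2}L^3\}.$$

For $d\le3$ this is at most $C\delta^{-2d/3}L^3$, as one sees by comparing $a$ with $\delta^{2/3}$. For $d\ge3$ it is at most $C\delta^{1-d}L^3$, because $a\ge c\delta$. Let $\mathcal V$ be the sum of these $L$ spaces and the space of multilinear functions. □

## Appendix B - proofs

**Proof of Lemma 1.** (a) We have $u((1+\eta)\theta)\ge(1+\eta)\theta\cdot q-p=(1+\eta)u(\theta)+\eta p$. We also have $(1+\eta)u(\theta)\ge(1+\eta)(\theta\cdot q'-p')=u((1+\eta)\theta)-\eta p'$. These are the two inequalities. An item is best for $\theta$ at the discounted prices exactly when it is best for $(1+\eta)\theta$ at the original prices, which gives the last claim.

(b) Take $\eta=\sqrt\delta$. The function $\eta w_\eta$ is a difference of two convex $2\sqrt m$-Lipschitz functions. For every $M$ and every $G\in\mathcal F(F)$, part (a) gives

$$U(M^\eta,G)\ge\frac{U(M,F)-4\sqrt m\,\delta/\eta}{1+\eta}\ge U(M,F)-5m\sqrt\delta .\qquad\square$$

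**Proof of Proposition 1.** Fix $\delta\in(0,1/2]$. Choose a power of two $n$, with $\delta^{-m/2}\le n\le C\delta^{-m/2}$, that bounds the number of simplices in Lemma 5.

For $u\in\mathcal U$ and $S\subset[-1,2]^m$ we have $\gamma(u,S)\le3(m+1)\sqrt m$. Put $s_l=2^l\delta$, and let $L$ be the least integer for which $s_L$ exceeds this bound. Then $L\le C\log(1/\delta)$. For $0\le l<L$, let $\mathcal U_l\subset\mathcal U$ be a Bronshtein net of accuracy $s_l/(4m+4)$. Each $u\in\mathcal U$ then has a neighbor $u_l\in\mathcal U_l$ with $|\gamma(u,S)-\gamma(u_l,S)|\le s_l/2$ for all such $S$. Since $m\ge2$,

$$\frac{\log|\mathcal U_l|}{n}\le C\left(\frac{\delta}{s_l}\right)^{m/2}\le\frac{C\delta}{s_l}. \tag{9}$$

*The design.* Put $r_j=(1-1/n)^j$ and $J=\lceil n\log(1/\delta)\rceil$, so that $r_J\le\delta$ and $\sum_{j\ge0}r_j=n$. The seller maintains a function $R_j:\Theta\to[0,1]$ with $\int R_j\,dF=r_j$, starting from $R_0=1$. She also keeps a weight for each element of each net, starting from $1$. Round $j=1,\dots,J$ has four steps.

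1. Form the weighted average of each net. Let $\bar u\in\mathcal U$ be the mean of these $L$ averages. By Lemma 5, partition $\Theta$ into $n$ Borel sets, possibly empty, each contained in a simplex $S$ with $\gamma(\bar u,S)\le\delta$.

2. Split the sets into two groups of equal number. Learn the integral of $R_{j-1}$ over one group, which also determines its integral over the other. Keep the heavier group and repeat. After $\log_2n$ questions this leaves one set $A$, with known mass $\mu=\int_AR_{j-1}\,dF\ge r_{j-1}/n$. Let $S_j$ be its simplex.

3. Put $\phi_j=\frac{r_{j-1}}{n\mu}R_{j-1}\mathbf 1_A$ and $R_j=R_{j-1}-\phi_j$. Learn $\int\theta_i\phi_j\,dF$ for $i=1,\dots,m$.

4. For each $l$, multiply by $\exp(r_{j-1})$ the weight of every $u\in\mathcal U_l$ with $\gamma(u,S_j)\ge s_l/2$.

All choices are made by fixed rules. The size of the design is $J(\log_2n+m)\le C\delta^{-m/2}\log^2(1/\delta)$.

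*The weights.* Recall that $\gamma(\cdot,S_j)$ is linear and nonnegative on $\mathcal U$. In round $j$, its weighted average over $\mathcal U_l$ is therefore at most $L\delta$. By Markov's inequality, the functions updated in step 4 carry at most a share $2L\delta/s_l$ of the weight of $\mathcal U_l$. Since $\exp(r)-1\le2r$ on $[0,1]$, the total weight of $\mathcal U_l$ grows by a factor of at most $\exp(4r_{j-1}L\delta/s_l)$.

The final weight of one function is at most the final total. Taking logarithms and using (9), we obtain for every $u_l\in\mathcal U_l$

$$\sum_{j=1}^J\frac{r_{j-1}}n\,\mathbf 1\{\gamma(u_l,S_j)\ge s_l/2\}\le\frac{CL\delta}{s_l}.$$

For any $u\in\mathcal U$ we have $\gamma(u,S_j)\le\delta+\sum_{l<L}s_l\mathbf 1\{\gamma(u,S_j)\ge s_l\}$. Passing to the neighbors $u_l$ gives

$$\sum_{j=1}^J\frac{r_{j-1}}n\,\gamma(u,S_j)\le CL^2\delta. \tag{10}$$

*The guarantee.* Any $G\in\mathcal F(F)$ generates the same $\phi_j$ and $S_j$ as $F$. The measures $\phi_jF$ and $\phi_jG$ are carried by $S_j$, have mass $r_{j-1}/n$, and have the same mean. By (4), their integrals of $u$ differ by at most $(r_{j-1}/n)\gamma(u,S_j)$. The remaining measures $R_JF$ and $R_JG$ have mass at most $\delta$, and $|u|\le\sqrt m$ on $\Theta$. So (10) gives $\operatorname{dist}(F,G)\le CL^2\delta$.

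Take $\delta=c\,\varepsilon^2/\log^2(1/\varepsilon)$ and apply Lemma 1(b). □

**Proof of Lemma 2.** Multiplied by $20-x$, the payoff of type $\theta(x,y)$ from an item $(q,p)$ is

$$10\,q\cdot\omega(y)-20p+px. \tag{11}$$

This formula is a linear bijection between pairs $(q,p)\in\mathbb R^{m+1}$ and affine functions of $(x,y)$.

(a) By (11), the function $\tilde u=(20-x)u$ is convex in $x$ with subgradient $t(x,y)$. So $t(\cdot,y)$ is nondecreasing and its integral is $\tilde u(10,y)-\tilde u(-10,y)$. Since $\tilde u(10,y)=10\,q(10,y)\cdot\omega(y)-10\,t(10,y)$,

$$30\,\ell_y(t)=10\,q(10,y)\cdot\omega(y)-\tilde u(-10,y)\le10. \tag{12}$$

(b) We may assume $f(0)=0$. Let $\mathcal A$ be the compact set of affine functions with gradient of norm at most $6m$ that support $f$ at some point of $[-2,2]\times Y$. Their maximum on that box is $f$. Offer the following items.

- Nothing at price $0$, for which (11) equals $0$.
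- All goods at price $1/2$, for which (11) equals $x/2$.
- For each $a\in\mathcal A$, the item for which (11) equals $1+x/5+\kappa a(x,y)$.

When $\kappa=0$, the last kind of item has $q=(1/2,\dots,1/2)$ and $p=1/5$. The coefficients of the functions in $\mathcal A$ are bounded in terms of $m$. So for small $\kappa$, these items have $q\in[0,1]^m$ and $p>0$, and $|\kappa a|\le3/10$ on $[-10,10]\times Y$.

Types with $x=-10$ then buy nothing, and types with $x=10$ buy all goods. Hence (12) is an equality. Types with $|x|\le2$ strictly prefer the last kind of item, so $\tilde u=1+x/5+\kappa f$ there. Differentiating in $x$ gives the formula for $t$. □

**Proof of Proposition 2.** We may assume $N\ge1$. Let $G_0$ be the distribution under which $y$ is uniform on $Y$ and $x$ has the law defining $\ell_y$. By Lemma 2, $\operatorname{Rev}(G_0)=1/3$. In the coordinates $z=(x,y)$, it has a constant density $c_0>0$ on $[0,1]^m$. Let $h_1,\dots,h_N$ be the functions that the design selects under $G_0$.

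Divide $[0,1]^m$, in these coordinates, into $n\ge2N$ cubes of side $a=1/\lceil(2N)^{1/m}\rceil$, with lower corners $z_j$. Fix a nonzero smooth function $\zeta$ supported in $(0,1)^m$, with $\int\zeta=0$, $|\partial_x\zeta|\le1$ and Hessian of norm at most $1$. For $\sigma\in[-1,1]^n$ define

$$\xi(z)=\sum_j\sigma_ja^2\zeta\!\left(\frac{z-z_j}a\right),\qquad dF_\pm=\left(1\pm a^{-1}\partial_x\xi\right)dG_0 .$$

Both $F_+$ and $F_-$ are probability distributions, and their average is $G_0$.

The $N$ linear equations $\int h_i\,\partial_x\xi\,dG_0=0$ define a nonempty polytope in $[-1,1]^n$. Let $\sigma$ be one of its vertices. At least $n-N\ge n/2$ of its entries are $\pm1$, so $\int(\partial_x\xi)^2dz\ge ca^2$. By induction on $i$, both $F_+$ and $F_-$ generate the same questions and answers as $G_0$.

The functions $|z|^2/2\pm\xi$ are convex and $6m$-Lipschitz on $[-2,2]\times Y$. Let $M_\pm$ be the mechanisms given by Lemma 2(b). Since $\int\partial_x\xi\,dz=\int x\,\partial_x\xi\,dz=0$,

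$$U(M_\pm,F_\pm)=\frac13+\frac{c_0\kappa}{a}\int(\partial_x\xi)^2dz\ge\frac13+ca .$$

Condition (2) now gives $\varepsilon\ge ca$, that is, $N\ge c\,\varepsilon^{-m}$. □

**Proof of Lemma 3.** Let $\Theta_0\subset\Theta$ be finite and contain $0$. The restrictions of mechanisms to $\Theta_0$ form a polytope. Indeed, any solution of (1) on $\Theta_0$ with $t(0)=0$ extends to $\Theta$ by offering its finite menu. Consider the linear program

$$\min_{w\in\mathcal H,\ (q',t')}\ \left[\max_{\Theta_0}(t^+-w-t')+\max_{\Theta_0}(t^-+w-t')\right].$$

By duality its value is the maximum of

$$\int t^+dF+\int t^-dG-2\operatorname{Rev}\left(\tfrac{F+G}2\right)$$

over pairs of distributions on $\Theta_0$ that agree on $\mathcal H$. By (2), this value is at most $2\varepsilon$. Adding a constant to an optimal $w$ makes the two maxima equal. Then

$$t^+-t'-\varepsilon\le w\le t'+\varepsilon-t^- \tag{13}$$

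holds on $\Theta_0$. This is the inequality of the lemma.

It remains to pass to all of $\Theta$. The pairs $(q',t')$ satisfying (1) and $t'(0)=0$, without any measurability requirement, form a compact set in the product topology. Since $\mathcal H$ has finite dimension, evaluation on some finite set is injective on $\mathcal H$. Imposing (13) on that set confines $w$ to a compact set. The requirements (13) at the points of $\Theta$ are closed, and we have shown that any finitely many can be met. So all of them can be met. □

**Proof of Lemma 4.** We have $|\psi|\le\alpha^2$, $|\psi'|\le\alpha$ and $|\psi''|\le1$. The functions

$$f_+=x^2,\qquad f_-=x^2+|\nu\cdot y-b-\psi(x)|$$

are $6$-Lipschitz on $[-2,2]\times Y$. Both are convex, the second being a maximum of two convex functions. Let $t^\pm$ be the transfers given by Lemma 2(b), and let $\bar t$ be their average. For every $y$ and all but finitely many $x\in(-2,2)$,

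$$t^+-t^-=\kappa T,\qquad \bar t=\tfrac15+\kappa\left(2x-\tfrac12T\right).$$

Take $w$ and $t'$ from Lemma 3. Put $W=2w/\kappa$ and $Z=t'+\varepsilon-\bar t$. Then $Z\ge0$ everywhere, and $|E|\le2Z/\kappa$ outside the exceptional points. Lemma 2 gives $\ell_y(Z)\le\varepsilon$, so $\int_{-10}^{10}Z\,dx\le30\varepsilon$. This proves the first bound.

Let $x\in[0,1]$ and $x'\in(x,x+\sqrt\varepsilon)$ be nonexceptional. Since $t'(\cdot,y)$ is nondecreasing,

$$Z(x,y)\le Z(x',y)+\bar t(x',y)-\bar t(x,y).$$

If $|\nu\cdot y-b|>\alpha^2$, then $T(\cdot,y)$ is 1-Lipschitz, and the increment of $\bar t$ is at most $C\sqrt\varepsilon$. For the other $y$ it is at most $C(\sqrt\varepsilon+\alpha)$. Averaging over $x'$ shows that $Z(x,y)\le C\sqrt\varepsilon$ in the first case and $Z(x,y)\le C(\sqrt\varepsilon+\alpha)$ in the second. The second case concerns a set of $y$ of measure at most $C\alpha^2$. Combining these estimates with the first bound gives the second. □

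**Proof of Proposition 3.** By Jackson's theorem, two distributions with the same moments up to degree $D$ satisfy $\operatorname{dist}(F,G)\le C/D$. Lemma 1(b) gives the first claim.

For the second, apply Lemma 4 with $\nu=(1,0,\dots,0)$, $b=\beta=0$, $\tau=1$ and $\alpha=K\varepsilon$. The constant $K$ is chosen below, and $\varepsilon$ is small enough that $\alpha\le1/2$. Define

$$P(s)=\int_0^1W(x,s\nu)\,\psi'(x)\,dx,\qquad I=\int_0^1\psi'(x)^2dx\ge\frac{\alpha^2}4 .$$

Since $\theta(x,y)$ is affine in $y$, the function $P$ is a polynomial of degree at most $D$. The contribution of $E$ to $P(s)$ is at most $C\varepsilon\alpha$ in absolute value. Fix $K$ so large that this is at most $I/2$.

Then $|P|\le3I/2$ on $[-1,1]$, while $P(2\alpha^2)\ge I/2$ and $P(-2\alpha^2)\le-I/2$. So $P'\ge I/(4\alpha^2)$ at some point of $[-1/2,1/2]$. Bernstein's inequality gives $P'\le2DI$ there. Hence $D\ge1/(8K^2\varepsilon^2)$. □

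**Proof of Proposition 4.** Let $K\ge1$ be a constant to be fixed. Take $\alpha$ with $K\varepsilon\le\alpha\le1/4$, and put $\rho=K\varepsilon\alpha$, so that $\rho\le\alpha^2$. Until $K$ is fixed, the constants $c$ and $C$ do not depend on it.

*Step 1: a filter.* Let $\chi_0$ be a smooth radial probability density on $\mathbb R^d$ supported in the unit ball. Let $\chi_1$ be its one-dimensional marginal, and let $\chi=\Delta^d\chi_0$, where $\Delta$ is the Laplacian. On $Q=[0,1]\times\{|y|\le1/2\}$ define

$$(AW)(x,y)=\int W(x,y-\rho y')\,\chi(y')\,dy' .$$

The operator $A$ maps $L^2([0,1]\times Y)$ to $L^2(Q)$ with norm at most $C$. Inner products and norms below are those of $L^2(Q)$.

The marginal of $\chi$ in any direction is the derivative $\chi_1^{(2d)}$. Therefore $\varphi=AT$ has the form in Lemma 6, with $g=2\chi_1^{(2d-1)}$. This $g$ is nonzero and supported in $[-1,1]$. It satisfies $|\hat g(s)|\le C\min\{1,|s|^{2d-1}\}$, and hence $|\hat g(s)|^2\le C|s|^d$.

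*Step 2: every crease has a large projection on $A\mathcal H$.* Let $|b|\le1/8$. We have $|\varphi|\le C\alpha$, and $\varphi$ vanishes unless $|\nu\cdot y-b|\le2\alpha^2$. That slab lies in $\{|\nu\cdot y|\le1/4\}$. Also $c\alpha^2\le\int_0^1(\psi')^2\le\alpha^2$. It follows that

$$c\,\alpha^2\rho\le\|\varphi\|^2\le C\alpha^2\rho .$$

Take $W=T+E$ from Lemma 4. The first bound of that lemma gives $\int_0^1|AE|\,dx\le C\varepsilon$ for every $y$ with $|y|\le1/2$. Integrating over the slab,

$$|\langle AE,\varphi\rangle|\le C\varepsilon\alpha^3=C\alpha^2\rho/K .$$

Fix $K$ so large that this is at most $\|\varphi\|^2/2$. Then $\langle AW,\varphi\rangle\ge c\,\alpha^2\rho$. The second bound of Lemma 4 gives $\|AW\|^2\le C(\alpha^2\rho+\varepsilon^{3/2})$.

Let $\Pi$ be the orthogonal projection onto $A\mathcal H$. By the Cauchy–Schwarz inequality,

$$\|\Pi\varphi\|^2\ge\frac{\langle AW,\varphi\rangle^2}{\|AW\|^2}\ge\frac{c\,\alpha^4\rho^2}{\alpha^2\rho+\varepsilon^{3/2}}. \tag{14}$$

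*Step 3: averaging.* The space $A\mathcal H$ has dimension at most $N+1$ and does not depend on $(\tau,\beta,b,\nu)$. Summing Lemma 6 over an orthonormal basis of this space gives $\mathbb E\|\Pi\varphi\|^2\le C(N+1)\alpha\rho^{d+2}$. Comparing with (14) and substituting $\rho=K\varepsilon\alpha$, we get

$$N+1\ge\frac{c\,\alpha^3(\varepsilon\alpha)^{-d}}{\varepsilon\alpha^3+\varepsilon^{3/2}} .$$

The choice $\alpha=\varepsilon^{1/6}$ gives $N+1\ge c\,\varepsilon^{-(7m-1)/6}$. The choice $\alpha=K\varepsilon$ gives $N+1\ge c\,\varepsilon^{-(2m-7/2)}$. Both choices are admissible for small $\varepsilon$. □

**Proof of Proposition 5.** Write $s=\sum_i\theta_i$ and $s_j=\varepsilon(1+\varepsilon)^j$. The types with $s\ge\varepsilon$ are covered by $J\le C\varepsilon^{-1}\log(1/\varepsilon)$ shells $\{s_{j-1}\le s<s_j\}$. Take $\mathcal V$ from Lemma 7 with $\delta=\varepsilon^2$. The design consists of the functions

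$$\mathbf 1\{s_{j-1}\le s<s_j\}\ v(\theta_1/s,\dots,\theta_d/s),$$

where $1\le j\le J$ and $v$ ranges over a basis of $\mathcal V$. Since $1+2\max\{2d/3,d-1\}=b_m$, its size is at most $C\varepsilon^{-b_m}\log^5(1/\varepsilon)$.

Fix a mechanism $M$ with utility $u$. Put $w=0$ where $s<\varepsilon$, and on the $j$-th shell put

$$w(\theta)=w_\varepsilon(s_j\theta/s)=\frac{u(s_{j+1}\theta/s)-(1+\varepsilon)u(s_j\theta/s)}{\varepsilon}.$$

Define $\eta$ by $1+\eta=(1+\varepsilon)^2$. On the $j$-th shell, $s<s_j<s_{j+1}\le(1+\eta)s$. Applying Lemma 1(a) successively along the ray through $\theta$ gives $t\le w\le(1+\eta)t^\eta$ there. Where $s<\varepsilon$ we have $t<\varepsilon$. Hence

$$t-\varepsilon\le w\le(1+\eta)t^\eta\qquad\text{on }\Theta.$$

Each function $y\mapsto u\big(s_j(y,1-\sum_iy_i)\big)$ with $j\le J+1$ is convex and $C$-Lipschitz on $[0,1]^d$. It is therefore within $C\varepsilon^2$ of an element of $\mathcal V$. So $w$ is uniformly within $C\varepsilon$ of an element of $\mathcal H$. For every $G\in\mathcal F(F)$,

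$$(1+\eta)\,U(M^\eta,G)\ge\int w\,dG\ge\int w\,dF-C\varepsilon\ge U(M,F)-C\varepsilon .$$

Thus $V(F)\ge\operatorname{Rev}(F)-C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. □
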